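# Offline Reinforcement Learning with Realizability and a Capped Density Ratio Needs $\epsilon^{-6}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The PRO-RL algorithm of Zhan et al. (2022) competes with the best policy covered by an offline dataset. It assumes only that two functions are realizable: the primal and dual solutions of a regularized linear program in which the density ratio is capped at $B$. Its sample complexity is of order $\epsilon^{-6}$. Is this slow rate a weakness of the algorithm, or the price of its assumptions?

We show that it is the price of the assumptions. For every regularizer whose weighted slope varies by at most a small constant, every algorithm needs $\Omega\big(B\log^2\!B\,\log(1/\delta)/((1-\gamma)^3\epsilon^6)\big)$ samples, even if each function class has two elements. For such classes, a variant of PRO-RL with an entropic regularizer matches this bound up to a universal constant. With the quadratic regularizer, $\epsilon^{-6}$ samples remain necessary when the data covers the optimal policy.

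## 1 Introduction

Offline reinforcement learning (RL) with function approximation has classically required Bellman-complete function classes and data that covers every policy. Zhan et al. (2022) removed both requirements. Their results with the weakest coverage assumptions (their Section 4.3) rest on two conditions:

- **(Data) A behavior policy.** Transitions are drawn from the discounted occupancy of a known policy. The learner competes with the policies whose density ratio against the data is at most $B$.
- **(Function approximation) Realizability.** Two classes contain the primal and dual solutions of a regularized linear program (LP) in which the ratio is capped at $B$.

The cap lets their algorithm, PRO-RL, handle data that misses the optimal policy. It also reduces their two-policy concentrability assumption to a single-policy one.

The resulting sample complexity scales as $\epsilon^{-6}$. This rate has been described as statistically suboptimal (Ozdaglar et al., 2023), and the analysis does look lossy: it takes the square root of a uniform deviation bound and then pays for regularization bias. However, the later methods that reach $\epsilon^{-2}$ change the assumptions. This leaves the question:

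> ***Can any algorithm beat $\epsilon^{-6}$ under the same assumptions?***

We answer it in the negative. Write $H=1/(1-\gamma)$. Table 1 summarizes the results.

1. Section 4.1 shows that competing with the best covered policy takes $\Omega(BH^3\log^2\!B\,\log(1/\delta)/\epsilon^6)$ samples. The bound is uniform over the regularizer and its weight, subject to a slope condition (Assumption 3).
2. Section 4.2 shows that, for the quadratic regularizer, the exponent is still 6 under single-policy concentrability. The rate $\alpha^{-2}\epsilon^{-4}$ for competing with the $\alpha$-regularized optimum is also optimal.
3. Section 4.3 matches the first bound in $\epsilon,\delta,B$ and $H$. It also determines how the rate improves as the best covered policy approaches the optimal one.

**Table 1.** Sample complexity under realizability for the capped LP. Constants and logarithms of $1/\delta$ and of the class sizes are omitted.

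| Comparator | Regularizer | Zhan et al. (quadratic) | Our lower bound | Our upper bound |
|---|---|---|---|---|
| Regularized optimum | quadratic | $B^2H^6/(\alpha^2\epsilon^4)$ | $BH^3/(\alpha^2\epsilon^4)$ | $BH^5/(\alpha^2\epsilon^4)$ |
| Optimal policy, covered | quadratic | $B^6H^6/\epsilon^6$ | $B^3H^3/\epsilon^6$ | $B^3H^5/\epsilon^6$ |
| Best covered policy | best under Assumption 3 | $B^6H^6/\epsilon^6$ | $BH^3\log^2\!B/\epsilon^6$ | $BH^3\log^2\!B/\epsilon^6$ |

### 1.1 Related works

**Lower bounds.** Tabular lower bounds under single-policy concentrability scale as $\epsilon^{-2}$ (Rashidinejad et al., 2021). We know of no earlier bound with a larger exponent under the assumptions studied here. Foster et al. (2022) show that value realizability and concentrability are insufficient, and Jia et al. (2024) relate such hardness to state aggregation. Liu et al. (2026) prove hardness under Bellman completeness and partial coverage. These results do not give the learner a small class containing the optimal density ratio.

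From Foster et al. we borrow the device of hiding a random partition in a large state space. As in Liu et al., the value class does not separate the two hidden groups. The new ingredient is the use of the cap, which makes the dual solution sensitive to a perturbation of size $\epsilon^3$.

**Faster rates under other assumptions.** The rate $\epsilon^{-2}$ is attainable with an action gap (Chen and Jiang, 2022; Ozdaglar et al., 2023), completeness-type conditions (Rashidinejad et al., 2023; Ozdaglar et al., 2023), or value realizability for all policies (Zhu et al., 2023). For soft $Q$-learning, Liu et al. (2026) improve an $\epsilon^{-4}$ bound of Uehara et al. (2023) to $\epsilon^{-2}$. Theorem 2 shows that the analogous improvement is impossible for the capped LP.

## 2 Preliminaries

**Markov decision process (MDP).** Let $(\mathcal S,\mathcal A,P,r,\gamma,\mu_0)$ be a finite MDP with deterministic rewards in $[0,1]$ and $\mu_0>0$ everywhere. A stationary policy $\pi$ has normalized discounted occupancy $d^\pi$, return $J(\pi)=\mathbb E_{d^\pi}[r]$, and value functions $V^\pi,Q^\pi$ with values in $[0,H]$. Let $\pi^*$ be optimal and put $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$. The performance difference lemma (Kakade and Langford, 2002) gives

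$$J(\pi)-J(\pi')=\mathbb E_{d^\pi}[Q^{\pi'}-V^{\pi'}],\qquad J(\pi^*)-J(\pi)=\mathbb E_{d^\pi}[\mathrm{gap}].\tag{1}$$

**Offline RL.** The learner receives $n$ independent transitions $(s,a,r,s')$ with $(s,a)\sim d^D$, and $n_0$ independent draws from $\mu_0$. It knows the behavior policy $\pi_D$ and two finite classes $\mathcal V,\mathcal W$. We write $\mathbb E$ for expectation over one transition and $\hat{\mathbb E}$ for the sample average.

A policy is *covered* if $d^\pi\le Bd^D$. Let $\pi_B$ be the best covered policy. We call $J(\pi^*)-J(\pi_B)$ the *coverage deficit*. It is zero exactly when single-policy concentrability holds with constant $B$.

Throughout, $\gamma\ge1/2$, $B\ge16$, $\delta\le1/8$ and $\epsilon\le2^{-14}$. The letters $c,C$ denote positive universal constants, and $\iota=\log(|\mathcal V||\mathcal W|/\delta)$.

## 3 Algorithm: screened PRO-RL

Let $\alpha>0$, and let $f$ be strongly convex and continuously differentiable on $[0,B]$.

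**Problem (Capped regularized LP).**

$$\max_{0\le w\le B}\ \mathbb E[wr-\alpha f(w)]\quad\text{s.t. }\ wd^D\text{ is the occupancy of a policy}.$$

Feasible ratios have $\mathbb E[w]=1$. Adding an affine function to $f$ therefore preserves the primal solution and shifts the dual solution by a known constant. We normalize $f(0)=f'(0)=0$ and write $\phi=\alpha f'$.

With $e_v=r+\gamma Pv-v$, the Lagrangian is

$$L(v,w)=(1-\gamma)\mathbb E_{\mu_0}[v]+\mathbb E[we_v-\alpha f(w)].$$

It is linear in $v$, and separable and concave in $w$. Hence $(v,w)$ is a saddle point exactly when $w$ is feasible and, on the support of $d^D$,

$$e_v\le0\ \text{ if }w=0,\qquad e_v=\phi(w)\ \text{ if }0<w<B,\qquad e_v\ge\phi(B)\ \text{ if }w=B.\tag{2}$$

Denote a saddle point by $(v^*_\alpha,w^*_\alpha)$ and its policy by $\pi^*_\alpha$.

PRO-RL solves the empirical max-min problem over $\mathcal W\times\mathcal V$. Our upper bound first discards candidates that could make the empirical Lagrangian $\hat L$ too noisy. Put $\bar v=2H-v$ and

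$$T^1_{v,w}=w(s,a)\big(\gamma\bar v(s')^2-\bar v(s)^2\big),\qquad T^2_{v,w}=w(s,a)\,\bar v(s)\big(\bar v(s)-\gamma\bar v(s')\big).$$

Define

$$\begin{aligned}
\mathcal W_0&=\{w\in\mathcal W:\hat{\mathbb E}[w]\le2\},\\
\mathcal W_1&=\{w\in\mathcal W_0:\hat{\mathbb E}[T^1_{v,w}]\le H\text{ for all }v\in\mathcal V\},\\
\mathcal V_1&=\{v\in\mathcal V:\hat{\mathbb E}[T^2_{v,w}]\le49H\text{ for all }w\in\mathcal W_0\}.
\end{aligned}$$

**Screened PRO-RL** computes

$$\hat w\in\arg\max_{w\in\mathcal W_1}\min_{v\in\mathcal V_1}\hat L(v,w),\qquad\hat\pi(a|s)\propto\hat w(s,a)\pi_D(a|s).$$

The policy is uniform wherever this formula is undefined. Our lower bounds apply to all algorithms, including this one.

**Why does the cap matter?** It makes the dual solution discontinuous in the MDP.

**Example 1.** Consider a state with a good action, *pass*, and a bad action, *spill*. The cap limits the occupancy of *pass*. If the inflow is just below that limit, extra inflow can pass, and $v^*_\alpha$ reflects the good action. If the inflow is just above the limit, extra inflow must spill, and $v^*_\alpha$ reflects the bad action. In the second case $v^*_\alpha$ does not reveal how good *pass* is. We call such a state a *gate*.

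## 4 Main results

### 4.1 Competing with the best covered policy

The first two assumptions are those of Zhan et al. (2022, Section 4.3).

**Assumption 1 (Data).** $d^D=d^{\pi_D}$.

**Assumption 2 (Realizability and boundedness).** $v^*_\alpha\in\mathcal V$ and $w^*_\alpha\in\mathcal W$. Every $w\in\mathcal W$ takes values in $[0,B]$, and every $v\in\mathcal V$ has $\|v\|_\infty\le2H$.

**Assumption 3 (Slope of the regularizer).** $\phi(B)=\alpha(f'(B)-f'(0))\le1/8$.

**Remark 1.** Zhan et al. take $\alpha$ proportional to $\epsilon$. Assumption 3 then holds for each fixed $f$ and $B$ once $\epsilon$ is small. For quadratic $f$, their choice gives $\phi(B)=\epsilon/(2B)$. Their bound on $\mathcal V$ is $(1+\phi(B))H$, which our hard instances also satisfy. The saddle point is unique in those instances, so no tie-breaking is involved.

**Definition 1.** Fix $(\gamma,B,f,\alpha,\epsilon,\delta)$ and $\Lambda\in[0,1]$. Consider all instances that satisfy Assumptions 1 and 2, have $|\mathcal V|,|\mathcal W|\le2$, and have coverage deficit at most $\Lambda$. Let $n^*(\Lambda)$ be the least $n$ for which some algorithm, with some finite $n_0$, achieves

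$$\Pr\big[J(\pi_B)-J(\hat\pi)\le\epsilon\big]\ge1-\delta$$

on all of them. Set $n^*(\Lambda)=\infty$ if there is no such $n$. Define $n^*_{\rm reg}(\Lambda)$ in the same way with $\pi^*_\alpha$ in place of $\pi_B$.

Since $\pi^*_\alpha$ is covered, $n^*(\Lambda)\ge n^*_{\rm reg}(\Lambda)$. Corollaries 3 and 4 of Zhan et al. correspond to $\Lambda=1$ and $\Lambda=0$, respectively.

**Theorem 1 (Lower bound for general regularizers).** *Suppose Assumption 3 holds and $2^{14}\epsilon\le\Lambda\le1$. Then*

$$n^*(\Lambda)\ge c\,\frac{BH^3\Lambda^2\log^2B}{\epsilon^6}\log\frac1\delta.$$

The constant does not depend on $f$ or $\alpha$, so both may be tuned to all the other parameters. The proof is in Section 5.

### 4.2 Single-policy concentrability

Covering the optimal policy does not remove the difficulty.

**Theorem 2 (Lower bound with a covered optimal policy).** *Under Assumption 3,*

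$$n^*_{\rm reg}(0)\ge c\,\frac{BH^3}{\epsilon^2\,\phi(2^{11}\epsilon)^2}\log\frac1\delta.$$

*If moreover $f(x)=x^2/2$, then*

$$n^*_{\rm reg}(0)\ge c\,\frac{BH^3}{\alpha^2\epsilon^4}\log\frac1\delta,\qquad n^*(0)\ge c\,\frac{B^3H^3}{\epsilon^6}\log\frac1\delta.$$

**Comparison with PRO-RL.** For the quadratic regularizer, these bounds match the dependence on $\alpha,\epsilon,\delta$ in Theorem 3 of Zhan et al., and the dependence on $\epsilon,\delta$ in their Corollary 4. Theorem 1 matches the dependence on $\epsilon,\delta$ in their Corollary 3 for every fixed regularizer.

### 4.3 A matching upper bound

The powers of $B$ and $H$ can be improved, and Theorem 1 identifies the limit. We use the shifted entropy

$$f(x)=(x+\tau)\log(1+x/\tau)-x,\qquad\tau=\frac{\epsilon^2}{2^{10}H},\qquad\alpha=\frac{\epsilon}{4\log B}.\tag{3}$$

This choice satisfies Assumption 3 when $\epsilon\le c/\log H$.

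**Theorem 3 (Sample complexity of screened PRO-RL).** *Let $\epsilon\le c/\log H$. Suppose Assumptions 1 and 2 hold for (3), and the coverage deficit is at most $\Lambda\in[0,1]$. If*

$$n\ge C\,\frac{BH^3(\Lambda+\epsilon)^2\log^2B}{\epsilon^6}\,\iota,\qquad n_0\ge C\,\frac{H^2(\Lambda+\epsilon)^2\log^2B}{\epsilon^6}\,\iota,$$

*then $J(\pi_B)-J(\hat\pi)\le\epsilon$ with probability at least $1-\delta$. The algorithm does not use $\Lambda$.*

*Proof sketch.* Screening reduces the variance of the Lagrangian to $O(BH)$. The entropy converts its estimation error into a Hellinger error in $\hat w$, which controls the return. Appendix C has the full proof.

**Corollary 1.** *If $\epsilon\le c/\log H$ and $2^{14}\epsilon\le\Lambda\le1$, then*

$$\inf_{(f,\alpha)\text{ satisfying Assumption 3}}n^*(\Lambda)=\Theta\!\left(\frac{BH^3\Lambda^2\log^2B}{\epsilon^6}\log\frac1\delta\right).$$

**Remark 2.** At $\Lambda=0$, Theorem 3 gives the rate $\epsilon^{-4}$. By Theorem 2, realizability for the entropic LP is then polynomially more useful than realizability for the quadratic LP. At $\Lambda=1$, both have exponent 6.

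## 5 Analysis of the lower bounds (Theorems 1 and 2)

### 5.1 Intuition: three factors of $\epsilon$

Treat $B$ and $H$ as constants. At a decision state, the LP solution favors one of two actions by a flow of order $\epsilon$. The favored action is better by a constant, so the learner must identify it. The dual solution hides this difference because both actions lead to overflowing gates.

The regularization weight must be $O(\epsilon)$, since otherwise its bias is too large. A dual advantage of order $\epsilon^2$ therefore suffices to produce the imbalance. We supply it by a transition of probability $\epsilon^2$ into a second pair of gates, exactly one of which overflows.

The imbalance changes the inflow to this second pair by only $\epsilon\cdot\epsilon^2$. A perturbation of size $\epsilon^3$ in a background flow can thus decide which gate overflows. Detecting that perturbation takes $\epsilon^{-6}$ samples.

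### 5.2 Preparation: the hard instances

**Parameters.** Choose ratios $t_+>t_-$ and a number $X\in(0,1/32]$ such that $m:=X(t_++t_-)\le1/32$ and one of the following holds:

$$\text{(I)}\quad2\le t_-<t_+\le B/4,\qquad\qquad\text{(II)}\quad0=t_-<t_+\le1/4.$$

We identify the signs $a=\pm$ with $\pm1$. Define

$$G=\phi(t_+)-\phi(t_-),\qquad\Delta=X(t_+-t_-),\qquad p=\frac{2G}{\gamma^2H},\qquad\xi=32p\Delta,$$

$$S=\frac{\gamma}{8B},\qquad X'=\gamma(1-p)X,\qquad k_a=X'\big(2|t_a-1|-1\big).$$

Then $0<\xi\le p\le8G/H\le1/2$. Also $k_a>0$ and $k_++k_-\le1/16$.

Fix $\lambda>0$ so small that, with $\zeta=\gamma\lambda^2/2$,

$$\lambda<\Delta/128,\qquad2H\lambda\le\phi(2)-\phi(1),\qquad\zeta<\min\{S,k_+,k_-\}.$$

**The MDP $M_+$.** There are three upstream states $u,x,b$, four gates $y_\pm,h_\pm$, and two absorbing states $\top,\bot$. The initial masses are

$$\mu_0(u)=\tfrac12,\quad\mu_0(x)=m,\quad\mu_0(b)=\tfrac18,\quad\mu_0(y_a)=S-\zeta,\quad\mu_0(h_a)=k_a-\zeta.$$

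They sum to less than $3/4$. The remainder is split equally between $\top$ and $\bot$.

Table 2 specifies the MDP, the behavior policy and a ratio $w$. Its remaining constants are defined below. The decision is made at $x$, and $b$ supplies the background flow. The small leak at $u$ allows the gates to overflow even when an optimal policy is covered. To obtain a common set of three actions, duplicate actions and split their behavior probability.

**Table 2.** The MDP $M_+$.

| State | Action | $\pi_D$ | Next state | Ratio $w$ | Reward |
|---|---|---|---|---|---|
| $u$ | keep | $(1-\lambda)/2$ | $\top$ | $2$ | $\phi(2)$ |
| | feed | $(1-\lambda)/2$ | $x$ | $0$ | $0$ |
| | leak | $\lambda$ | each gate w.p. $\lambda$, else $\top$ | $1$ | $\phi(1)+\gamma\lambda(4-\gamma)H/2$ |
| $x$ | $a=\pm$ | $X/D(x)$ | $y_a$ w.p. $p$, else $h_a$ | $t_a$ | $\phi(t_-)$ |
| | out | remainder | $\bot$ | $0$ | $0$ |
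| $b$ | go | $2/B$ | $y_a$ w.p. $(1-a\xi)/2$ | $B/2$ | $\phi(B/2)$ |
| | out | remainder | $\bot$ | $0$ | $0$ |
| $y_\pm$ | pass | $q_y$ | $\top$ | $\omega_1$ at $y_+$, $B$ at $y_-$ | $\phi(\omega_1)$ |
| | spill | $1-q_y$ | $\bot$ | $0$ at $y_+$, $\omega_2$ at $y_-$ | $\phi(\omega_2)$ |
| $h_\pm$ | pass | $q_h$ | $\top$ from $h_+$, $\bot$ from $h_-$ | $B$ | $\phi(B)$ |
| | spill | $1-q_h$ | $\bot$ | $\omega_3$ | $\phi(\omega_3)$ |
| $\top$ | stay | $1$ | $\top$ | $\omega_\top$ | $\frac12+\phi(\omega_\top)$ |
| $\bot$ | stay | $1$ | $\bot$ | $\omega_\bot$ | $\phi(\omega_\bot)$ |

**Flows.** Let $D=Hd^{\pi_D}$ be the behavior flow and $F=wD$ the target flow. The flow at a state equals its initial mass plus $\gamma$ times the flow that transitions into it. In particular,

$$D(x)=m+\gamma(1-\lambda)/4>2X,\qquad F(x)=m.$$

The listed ratios conserve the target flow at $u,x,b$. The flows into the gates are

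$$\begin{aligned}
D(h_a)&=X'+k_a,&F(h_a)&=t_aX'+k_a,\\
D(y_a)&=S(2-a\xi)+\gamma pX,&F(y_a)&=\tfrac B2S(1-a\xi)+S+\gamma pXt_a.
\end{aligned}\tag{4}$$

Write $\rho(z)=F(z)/D(z)$ for a gate $z$. Then $\rho(h_+)=\rho(h_-)=:\rho_h$, which equals $3/2$ in case (I) and $1/2$ in case (II). Since $BS\xi/8=\gamma p\Delta/2$,

$$\tfrac{3B}8D(y_a)-F(y_a)=S\big(\tfrac B4-1\big)+\gamma pX\big(\tfrac{3B}8-\tfrac{t_++t_-}2\big).$$

The right side is positive and independent of $a$. As $D(y_+)<D(y_-)$, it follows that $\rho(y_+)<\rho(y_-)<3B/8$.

We can therefore choose $q_y,q_h\in(0,1)$ with

$$\rho(y_+)<Bq_y<\rho(y_-),\qquad Bq_h<\rho_h.$$

Take them close enough to their upper limits that, at each $z\in\{y_-,h_+,h_-\}$, the overflow satisfies

$$0<F(z)-BD(z,\mathrm{pass})\le\zeta.\tag{5}$$

Flow conservation at the gates determines

$$\omega_1=\frac{\rho(y_+)}{q_y},\qquad\omega_2=\frac{\rho(y_-)-Bq_y}{1-q_y},\qquad\omega_3=\frac{\rho_h-Bq_h}{1-q_h},$$

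all of which lie in $(0,B)$.

Let $\omega_\top,\omega_\bot$ be the ratios determined by flow conservation at $\top,\bot$. Each is a weighted average of incoming ratios and of $1$, with positive weight on $1$, so each lies in $(0,B)$. Thus $w$ is feasible. The reward at $\top$ lies in $[1/2,5/8]$, and all other rewards lie in $[0,1/8]$.

**The family.** Obtain $M_-$ from $M_+$ by exchanging the names of the actions $\pm$ at $x$ and the names of the states $y_\pm$. In $M_\theta$:

- action $a$ at $x$ leads to $y_a$ with probability $p$, and otherwise to $h_{\theta a}$;
- *go* leads to $y_a$ with probability $(1-\theta a\xi)/2$.

All other transitions, as well as $r$, $\mu_0$ and $\pi_D$, are the same in the two MDPs.

Finally, replace each of $h_+,h_-$ by $N$ copies that share its initial mass and incoming probability equally. Name the $2N$ copies by a uniformly random bijection with $\{1,\dots,2N\}$. Call the result $M_\theta^N$.

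### 5.3 Proof of Theorems 1 and 2

We verify realizability, reduce learning to testing $\theta$, bound the information in the data, and bound the regularization weight. The lemmas are proved in Appendix B.

**Realizability.**

**Lemma 1.** *The capped LP of $M^N_\theta$ has a unique saddle point $(v_\theta,w_\theta)$. It does not depend on the naming of the copies, and $0\le v_\theta\le H/2$.*

We give the learner $\mathcal V=\{v_+,v_-\}$ and $\mathcal W=\{w_+,w_-\}$.

**Reduction to testing.**

**Lemma 2.** *In $M_\theta^N$, every policy with $\pi(\theta|x)\le1/2$ satisfies $J(\pi^*_\alpha)-J(\pi)>\Delta/64$. The coverage deficit is at most $m$, and it is zero in case (II).*

**Information in the data.**

**Lemma 3.** *The two error probabilities of any test of $\theta$, averaged over the naming, sum to at least*

$$\frac12\exp\Big(-\frac{3n\xi^2}{BH}\Big)-\frac{2(2n+n_0)^2}{N}.$$

Suppose $\Delta=64\epsilon$, and an algorithm is within $\epsilon$ of $\pi^*_\alpha$ with probability $1-\delta$ on all these instances. By Lemma 2, checking whether $\hat\pi(+|x)>1/2$ is a test whose two errors are each at most $\delta$. Let $N\to\infty$ in Lemma 3 and use $\xi\le2^{14}G\epsilon/H$. This gives

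$$n\ge\frac{BH}{3\xi^2}\log\frac1{4\delta}\ge c\,\frac{BH^3}{G^2\epsilon^2}\log\frac1\delta.\tag{6}$$

**The regularization weight.** No algorithm can undo a large regularization bias.

**Lemma 4.** *Under Assumption 3, if $n^*(0)<\infty$, then $\phi(B/4)-\phi(2)\le16\epsilon$.*

**Proof of Theorem 1.** We may assume $n^*(\Lambda)<\infty$, so Lemma 4 applies. Let $\kappa=2^{11}\epsilon/\Lambda\le1/8$ and consider the points

$$2\Big(\frac{1+\kappa}{1-\kappa}\Big)^j,\qquad j=0,\dots,K,\qquad K=\Big\lfloor\frac{\log(B/8)}{3\kappa}\Big\rfloor\ge\frac{\log B}{24\kappa}.$$

They lie in $[2,B/4]$ because $(1+\kappa)/(1-\kappa)\le e^{3\kappa}$. By Lemma 4, two consecutive points $t_-<t_+$ satisfy

$$G\le\frac{16\epsilon}K\le\frac{C\epsilon^2}{\Lambda\log B}.$$

Use case (I) with $X=\Lambda/(32(t_++t_-))$. Then $m=\Lambda/32$ and $\Delta=m\kappa=64\epsilon$. The deficit is at most $\Lambda$ by Lemma 2, and (6) proves the theorem. ∎

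**Proof of Theorem 2.** Use case (II) with $X=1/32$ and $t_+=2^{11}\epsilon$. Then $\Delta=64\epsilon$, $G=\phi(2^{11}\epsilon)$, and the deficit is zero. Inequality (6) gives both bounds on $n^*_{\rm reg}(0)$.

For quadratic $f$, if $n^*(0)<\infty$, Lemma 4 gives $\alpha B/8\le\alpha(B/4-2)\le16\epsilon$. Substituting $\alpha\le128\epsilon/B$ gives the bound on $n^*(0)$. ∎

## A Discussion

### A.1 Role of the assumptions

Our instances rely on an active cap. They give no lower bound for the uncapped LP in Theorem 1 and Corollary 1 of Zhan et al. They also rely on independent transitions, the data model of that paper, since a trajectory through $x$ can reveal $\theta$.

Assumption 3 excludes barrier-like regularizers whose weighted slope stays large as $\epsilon\to0$. We leave that case open.

### A.2 Remaining gaps

The lower bounds use classes of size at most two, so they do not address the factor $\log(|\mathcal V||\mathcal W|)$. For the quadratic regularizer, the bounds in Table 1 differ by $H^2$.

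Theorem 1 concerns high-probability guarantees, as PRO-RL does. It need not extend to expected regret, because a learner can outperform $\pi_B$ when the deficit is positive. At deficit zero the regret is nonnegative, and Markov's inequality transfers the bound on $n^*(0)$, at constant $\delta$, to expected regret.

## B Proofs of lemmas for Theorems 1 and 2

Splitting a state into copies divides its flows equally and preserves its values and ratios. The MDP $M_-$ is a renaming of $M_+$. We therefore carry out the computations for Lemmas 1 and 2 in $M_+$.

### B.1 Proof of Lemma 1

Define

$$v(\top)=\frac H2,\qquad v(u)=v(y_+)=\frac{\gamma H}2,\qquad v(b)=\frac{\gamma^2H(1-\xi)}4,$$

and $v=0$ elsewhere. Substitution into Table 2 gives $e_v=\phi(w)$ at all but five state-action pairs. For example, $e_v(x,+)=\phi(t_-)+p\gamma^2H/2=\phi(t_+)$. Since $\gamma H\ge1$ and $\phi(B)\le1/8$, the five exceptions satisfy:

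- $e_v(u,\mathrm{feed})=-\gamma H/2<0$, where $w=0$;
- $e_v(b,\mathrm{out})=-v(b)<0$, where $w=0$;
- $e_v(y_+,\mathrm{spill})=\phi(\omega_2)-\gamma H/2<0$, where $w=0$;
- $e_v(y_-,\mathrm{pass})=\phi(\omega_1)+\gamma H/2>\phi(B)$, where $w=B$;
- $e_v(h_+,\mathrm{pass})=\phi(B)+\gamma H/2>\phi(B)$, where $w=B$.

Thus (2) holds and $(v,w)$ is a saddle point.

The ratio is unique because $f$ is strictly convex and $d^D>0$. Every state has an action with $0<w<B$. Choosing one such action per state turns (2) into a policy evaluation equation, which determines $v$ uniquely. Finally, both $v$ and $w$ agree at $h_+$ and $h_-$, so they do not depend on the naming. ∎

### B.2 Proof of Lemma 2

We first identify an optimal policy. The state $\top$ has the largest reward and hence the largest value. Moreover,

$$V^*(\top)-V^*(\bot)\ge3H/8,\qquad\gamma V^*(\top)\ge H/4\ge V^*(\bot).$$

- At $u$, *keep* is optimal, since it has the largest reward there and leads to $\top$.
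- At $y_\pm$ and $h_+$, *pass* gains at least $3\gamma H/8\ge3/8$ in future value and loses at most $1/8$ in reward. These three states have value at least $\gamma V^*(\top)$, and $V^*(y_+)=V^*(y_-)$.
- At $h_-$, *pass* has the larger reward and the same successor. So $V^*(h_-)=\phi(B)+\gamma V^*(\bot)\ge V^*(\bot)$.
- Every gate is thus worth at least $V^*(\bot)$. Hence *go* is optimal at $b$, and $Q^*(x,-)\ge Q^*(x,\mathrm{out})$.

At $x$, action $+$ is optimal, with

$$\Gamma:=\mathrm{gap}(x,-)=\gamma^2(1-p)\big(V^*(\top)-V^*(\bot)\big)\ge3H/64.$$

Every policy has $d^\pi(x)\ge m/H$. By (1),

$$J(\pi^*)-J(\pi)\ge\frac{\Gamma}{H}\,m\big(1-\pi(+|x)\big).$$

The only suboptimal flows of $\pi^*_\alpha$ are $Xt_-$ at $(x,-)$, $\lambda/2$ at *leak*, and at most $3\zeta\le\lambda/2$ at *spill*. All gaps are at most $H$, so

$$J(\pi^*)-J(\pi^*_\alpha)\le\frac\Gamma H\,Xt_-+\lambda\le m.$$

This bounds the deficit. If $\pi(+|x)\le1/2$, subtract the two displays and use $m/2-Xt_-=\Delta/2$:

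$$J(\pi^*_\alpha)-J(\pi)\ge\frac{3\Delta}{128}-\lambda>\frac{\Delta}{64}.$$

In case (II), the optimal policy (*keep*, $+$, *go*, *pass*) has ratios $3$, $t_+$ and $B/2$ at $u$, $x$ and $b$. It agrees with $\pi^*_\alpha$ at $x$ and $b$ but does not leak, so it sends flow $F(z)-\zeta$ into each gate $z$. This is at most $BD(z,\mathrm{pass})$, by (5) and by $\rho(y_+)<Bq_y$. Its ratios at the absorbing states are averages of numbers at most $B$. Hence it is covered. ∎

### B.3 Proof of Lemma 3

Let $\bar P_\theta$ be the law of one transition of $M_\theta$ when both $h_+$ and $h_-$ are recorded as a single symbol $h$.

The data from $M_\theta^N$ contains at most $k=2n+n_0$ occurrences of copies. Given the underlying data from $M_\theta$, each occurrence is an independent uniform copy of the corresponding state. They are all distinct except with probability at most $k^2/N$. When they are distinct, their names form a uniformly random sequence of distinct elements of $\{1,\dots,2N\}$, whatever their types.

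Up to total variation $k^2/N$, the data can therefore be simulated from $\bar P_\theta^{\otimes n}$ without knowing $\theta$. This includes the initial samples, because $\mu_0$ is the same in $M_+$ and $M_-$.

The laws $\bar P_+$ and $\bar P_-$ differ in two places. The transition $(b,\mathrm{go})\to y_a$ has probability $(1-\theta a\xi)/(8BH)$. Transitions from $y_a$ have total probability $(S(2-\theta a\xi)+\gamma pX)/H\ge S/H$, and their conditional law does not depend on $\theta$. Since $\xi\le1/2$,

$$\mathrm{KL}(\bar P_+\|\bar P_-)\le\chi^2(\bar P_+\|\bar P_-)\le\frac{2\xi^2}{BH}+\frac{8S\xi^2}{H}\le\frac{3\xi^2}{BH}.$$

The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that the two errors of any test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$. Apply it to $\bar P_\pm^{\otimes n}$ and subtract the two simulation errors. ∎

### B.4 Proof of Lemma 4

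Let $R=\phi(B/4)-\phi(2)$, and suppose $n$ samples suffice. Take $N\ge4n$ and independent uniform signs $\sigma_1,\dots,\sigma_N$. We build a new MDP with states $z_1,\dots,z_N,b,\top,\bot$, the last two absorbing. The initial mass is $1/(2N)$ at each $z_i$, $1/4$ at $b$ and $1/(4B)$ at $\top$, with the remainder at $\bot$.

At $z_i$, action $\sigma_i$ leads to $b$, action $-\sigma_i$ leads to $\bot$, and the behavior policy is uniform. At $b$, *go* leads to $\top$ and has behavior probability $2/B$, while *out* leads to $\bot$.

Let $w$ be the ratio of the policy that is uniform at each $z_i$ and plays *go*. It does not depend on the signs. We have $w=1$ at $z_i$, $w(b,\mathrm{go})=B/2$ and $w(\bot)\le1$. The behavior flow from $b$ into $\top$ is at least $\mu_0(\top)$, so $B/4\le w(\top)\le B/2$.

Set $r=\phi(w)$. By (2), $(0,w)$ is a saddle point, and it is unique as in Lemma 1. Singleton classes therefore realize it for every choice of signs.

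The policy that plays $\sigma_i$ and *go* is optimal. It at most doubles each flow, so it is covered and the deficit is zero. Also $\mathrm{gap}(z_i,-\sigma_i)\ge\gamma HR$. By (1), the regret is at least $RW/4$, where

$$W=\frac1N\sum_i\hat\pi(-\sigma_i|z_i)\in[0,1].$$

Given the data, $\sigma_i$ is still uniform unless some transition starts at $z_i$. The mean of $W$ is thus at least $\frac12(1-n/N)\ge3/8$. It follows that $\Pr[W>1/4]\ge1/6>\delta$, and the same holds for some fixed choice of signs. Correctness on that instance requires $R/16\le\epsilon$. ∎

## C Proof of Theorem 3

Write $(v^*,w^*)=(v^*_\alpha,w^*_\alpha)$, and let $D_f(a,b)=f(a)-f(b)-f'(b)(a-b)$. The flow equations give, for every function $g$ of the state,

$$\mathbb E\big[w^*(\gamma g(s')-g(s))\big]=-(1-\gamma)\mathbb E_{\mu_0}[g].\tag{7}$$

### C.1 Estimating the ratio

The screening tests enforce a total-variance bound in the spirit of Azar et al. (2013). Xi and Xie (2026) use a related residual-dependent bound.

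**Lemma 5.** *Suppose Assumptions 1–3 hold and $n\ge CBH^2\iota$. With probability at least $1-\delta$,*

$$\alpha\,\mathbb E[D_f(\hat w,w^*)]\le2\mathcal E,\qquad\mathcal E:=C\Big(\sqrt{BH\iota/n}+\sqrt{\iota/n_0}\Big).$$

*Proof.* For $0\le w\le B$, Bernstein's inequality gives

$$|(\hat{\mathbb E}-\mathbb E)[wY]|\le C\Big(\sqrt{B\,\mathbb E[wY^2]\,\iota/n}+B\|Y\|_\infty\iota/n\Big).\tag{8}$$

By a union bound over $\mathcal V\times\mathcal W$, with probability $1-\delta/2$ this holds whenever $wY$ is $w$, $T^1_{v,w}$, $T^2_{v,w}$, or the transition term of $\hat L(v,w)$. Hoeffding's inequality bounds the error of the initial-state term by $C\sqrt{\iota/n_0}$ for all $v$, with probability $1-\delta/2$. We work on both events.

Taking $Y=1$ gives $|\hat{\mathbb E}w-\mathbb Ew|\le(1+\mathbb Ew)/4$. Hence $w^*\in\mathcal W_0$, and $\mathbb Ew\le3$ on $\mathcal W_0$. Since $|T^j_{v,w}|\le16H^2w$, both screening statistics are within $H$ of their means on $\mathcal V\times\mathcal W_0$.

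*The saddle point survives.* By (7), $\mathbb E[T^1_{v,w^*}]\le0$ for all $v$, so $w^*\in\mathcal W_1$.

Let $\nu=(e_{v^*}-\phi(B))_+$. By (2), $\nu$ vanishes unless $w^*=B$, and $\nu\le e_{v^*}$ wherever $w^*>0$. For every $w\in\mathcal W$, therefore,

$$\mathbb E[w\nu]\le\mathbb E[w^*e_{v^*}]=J(\pi^*_\alpha)-(1-\gamma)\mathbb E_{\mu_0}[v^*]\le3.$$

The conditional mean of $\bar v^*(s)-\gamma\bar v^*(s')$ given $(s,a)$ is $2+e_{v^*}-r\le3+\nu$. Since $0\le\bar v^*\le4H$, we get $\mathbb E[T^2_{v^*,w}]\le4H(9+3)=48H$ on $\mathcal W_0$. Thus $v^*\in\mathcal V_1$.

*Surviving pairs have small variance.* Let $Z=\bar v(s)-\gamma\bar v(s')$. Expanding the square and using $\gamma^2\le\gamma$ gives $wZ^2\le T^1_{v,w}+2T^2_{v,w}$. Hence $\mathbb E[wZ^2]\le102H$ on $\mathcal V_1\times\mathcal W_1$.

The transition term of $\hat L$ equals $wY$ with $Y=Z+r-2-\alpha f(w)/w$, where $0/0=0$. As $0\le\alpha f(w)/w\le\phi(B)$, we have $|Y|\le|Z|+3\le4H+3$. By (8), $|\hat L-L|\le\mathcal E$ on $\mathcal V_1\times\mathcal W_1$.

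*Conclusion.* This step follows the saddle-point argument of Zhan et al. Since $L(\cdot,w^*)$ is constant by (7),

$$L(v^*,\hat w)\ge\min_{v\in\mathcal V_1}\hat L(v,\hat w)-\mathcal E\ge\min_{v\in\mathcal V_1}\hat L(v,w^*)-\mathcal E\ge L(v^*,w^*)-2\mathcal E.$$

Moreover,

$$L(v^*,w^*)-L(v^*,\hat w)=\alpha\mathbb E[D_f(\hat w,w^*)]+\mathbb E\big[(\hat w-w^*)(\phi(w^*)-e_{v^*})\big],$$

and the last term is nonnegative by (2). ∎

### C.2 Extracting the policy

The next lemma is a density-ratio analogue of the variance-sensitive Hellinger bounds for imitation learning of Foster et al. (2024). It does not require $\hat wd^D$ to be an occupancy.

**Lemma 6.** *Let $\eta^2=\mathbb E[(\sqrt{\hat w}-\sqrt{w^*})^2]$ and $\Lambda'=J(\pi^*)-J(\pi^*_\alpha)$. Then*

$$J(\pi^*_\alpha)-J(\hat\pi)\le\sqrt{8H\Lambda'}\,\eta+13H\eta^2.$$

*Proof.* Put $A=Q^{\hat\pi}-V^{\hat\pi}$ and $\sigma^2=\mathbb E[w^*A^2]$. By the definition of $\hat\pi$, $\mathbb E[\hat wgA]=0$ for every function $g$ of the state. Also $|A|\le H$ and

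$$|w^*-\hat w|\le2\sqrt{w^*}\,\big|\sqrt{\hat w}-\sqrt{w^*}\big|+\big(\sqrt{\hat w}-\sqrt{w^*}\big)^2.$$

The Cauchy–Schwarz inequality then gives

$$|\mathbb E[w^*gA]|\le\|g\|_\infty(2\eta\sigma+H\eta^2).\tag{9}$$

Let $U=V^*-V^{\hat\pi}\in[0,H]$. We have $U-A=\mathrm{gap}+\gamma PU\in[0,H]$, with both summands nonnegative. Therefore $(U-A)^2\le2H\,\mathrm{gap}+\gamma P(U^2)$.

Now use $A^2=(U-A)^2-U^2+2UA$. Applying (1), then (7) with $g=U^2$, and (9) with $g=U$, we obtain

$$\sigma^2\le2H\Lambda'+4H\eta\sigma+2H^2\eta^2.$$

Hence $\sigma\le\sqrt{2H\Lambda'}+6H\eta$. By (1), $J(\pi^*_\alpha)-J(\hat\pi)=\mathbb E[w^*A]$, and (9) with $g=1$ completes the proof. ∎

### C.3 Combining the bounds

For the regularizer (3),

$$D_f(a,b)=(a+\tau)\log\frac{a+\tau}{b+\tau}-(a-b)\ge\big(\sqrt{a+\tau}-\sqrt{b+\tau}\big)^2.$$

Every feasible $w$ satisfies

$$0\le\mathbb E[f(w)]-f(1)=\mathbb E[D_f(w,1)]\le(1+\tau)\log B.$$

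The optimality of $w^*$ thus gives $J(\pi_B)-J(\pi^*_\alpha)\le2\alpha\log B=\epsilon/2$. In particular, $\Lambda'\le\Lambda+\epsilon$.

Since $|\sqrt a-\sqrt b|\le|\sqrt{a+\tau}-\sqrt{b+\tau}|+\sqrt\tau$, Lemma 5 gives $\eta^2\le4\mathcal E/\alpha+2\tau$. The stated sample sizes ensure

$$\mathcal E\le\frac{\epsilon^3}{2^{12}H(\Lambda+\epsilon)\log B},\qquad\text{and hence}\qquad H\eta^2\le\frac{\epsilon^2}{128(\Lambda+\epsilon)}.$$

Lemma 6 yields $J(\pi^*_\alpha)-J(\hat\pi)\le\epsilon/4+13\epsilon/128\le\epsilon/2$. Adding the bias proves Theorem 3. ∎

**The quadratic entries of Table 1.** For $f(x)=x^2/2$, Lemma 5 gives

$$J(\pi^*_\alpha)-J(\hat\pi)=\mathbb E[(w^*-\hat w)A]\le H\sqrt{\mathbb E[(w^*-\hat w)^2]}\le2H\sqrt{\mathcal E/\alpha}.$$

This is at most $\epsilon/2$ when $n,n_0\ge CBH^5\iota/(\alpha^2\epsilon^4)$. Feasible ratios have $\mathbb E[w^2]\le B$, so the bias is at most $\alpha B/2$. Taking $\alpha=\epsilon/B$ gives the sample complexity $O(B^3H^5\iota/\epsilon^6)$.
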